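\documentclass[pra,onecolumn,notitlepage]{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}

\newcommand{\tr}{\mathrm{tr}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Hs}{\mathcal{H}}

\begin{document}
\title{Tensor tests for latent causal structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Efficient tests can refute a latent causal structure, but passing them usually says little about the full distribution.
Here we extend the semidefinite covariance test to correlations of all orders, and show that on trees the extension is both efficient and complete up to a constant amount of local noise.
More precisely, for every tree-shaped latent structure, the critical visibility at which a distribution becomes compatible can be computed within a constant factor, in time polynomial in the size of the probability table.
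The latent causes may be classical or quantum, and may be multipartite.
The factor depends on the degrees and local alphabets, but neither on the size of the tree nor on the dimensions of the latent systems.
In particular, the classical and quantum thresholds agree up to a constant. We prove this agreement also for structures with arbitrary cycles in which each latent cause has two children.
Covariances and joint entropies can miss the threshold by an exponential factor.
\end{abstract}

\maketitle

\section{Introduction}

A causal hypothesis is useful only if data can contradict it. When the hypothesis is a directed acyclic graph (DAG) whose variables are all observed, conditional independencies settle the matter \cite{Pearl}. Latent variables make the problem much harder. The compatible distributions then form a semialgebraic set \cite{Geiger,RGW}, which in general is not convex, and which can grow if the latent causes are quantum systems \cite{Fritz}. Already for two parties with measurement settings, membership is NP-hard in the classical case \cite{Pitowsky} and undecidable in the quantum case \cite{MIP}.

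In practice one therefore uses relaxations, such as entropic inequalities \cite{Chaves} or inflation \cite{Inflation}. The inflation hierarchy converges for classical networks \cite{NW}, and a completeness theorem for quantum inflation on trees has recently been obtained \cite{XKR}, but the cost grows rapidly with the level. A much cheaper test is due to Kela, von Prillwitz, {\AA}berg, Chaves and Gross \cite{Kela}. They showed that the observable covariance matrix splits into positive semidefinite terms, one for each latent variable, plus local noise, and that this property characterizes the possible covariance matrices. The same decomposition holds in quantum networks \cite{Aberg} and, for a large class of networks, in general probabilistic theories \cite{BR}.

Two questions remain. The first, raised in both \cite{Kela} and \cite{Aberg}, is whether the method and its convexity extend to higher moments. The second is what can be concluded when a distribution \emph{passes} an efficient test. Since the true compatible set is unknown, such tests have mostly been assessed against each other. For two parties with binary outcomes there is a better answer: by the work of Tsirelson and Grothendieck, a single semidefinite program locates both the classical and the quantum correlators up to a constant factor \cite{Tsirelson,AlonNaor}. Here we obtain a guarantee of this kind for causal structures of arbitrary size.

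\subsection{Main assumptions and results}

As in \cite{Kela}, we consider bipartite DAGs, where every edge points from a latent variable to an observable. Each observable has $D$ outcomes, $X$ settings and at most $\Delta$ parents, and each latent variable has at most $k$ children. Ordinary causal inference is the case $X=1$. We call the DAG \emph{pairwise} if $k=2$, and a \emph{tree} if its underlying undirected graph is one.

We measure incompatibility with the local noise of \cite{Kela}: each outcome is independently kept with probability $\eta$, and otherwise replaced by a uniformly random one. Let $\eta_C(P)$ and $\eta_Q(P)$ be the critical visibilities below which a distribution $P$ has a classical and a quantum model, respectively.

We show that correlations of all orders are contractions of a tensor network whose tensors have bounded Hilbert--Schmidt norms. The smallest possible bound defines a number $\gamma(P)$. Our main result is that on every tree
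\begin{equation}
\label{Main}
\frac{1}{C\,\gamma(P)}\leq \eta_C(P)\leq \eta_Q(P)\leq \frac{1}{\gamma(P)},
\end{equation}
with $C$ depending only on $D,X,\Delta,k$ (Theorem \ref{ThmTree}), and that $\gamma(P)$ can be computed in time polynomial in the size of the probability table (Theorem \ref{ThmAlg}). The optimization is convex along the geodesics of the cone of positive definite matrices. For pairwise DAGs we prove (\ref{Main}) with arbitrary cycles, and with $C=(D-1)(5/2)^{\Delta}$ for any number of settings (Theorem \ref{ThmPair}). We do not have an efficient algorithm in the presence of cycles.

Several ingredients have precursors. Operator representations of one-dependent processes on a line go back to de Valk \cite{deValk}. Tree tensor networks without norm constraints were used in \cite{Becsi} to construct quasiprobabilistic models, and our bound for bipartite quantum sources is related to the quantum Finner inequality \cite{RenouFinner}. The analytic core of Theorem \ref{ThmPair} is the multilinear Grothendieck inequality of Blei, Tonge and Carne, in particular Blei's representation of tensor contractions by bounded functions \cite{Blei,Tonge,Carne}. Bri\"et, Buhrman, Lee and Vidick \cite{BBLV} used such inequalities to bound the advantage of EPR and GHZ states in XOR games, where one correlator is compared with a classical model that has global shared randomness. We instead reproduce the entire noisy distribution, with independent latent variables.

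For general tripartite states the Grothendieck-type bound fails \cite{PerezGarcia,BV}, with a loss that is a power of the number of settings. A source deep inside a tree can be probed through exponentially many configurations of its branches, so one might expect these losses to accumulate. Theorem \ref{ThmTree} shows that they do not. The algorithm adapts ideas from non-commutative optimization \cite{Burgisser} and from norm minimization in tensor networks \cite{Acuaviva}.

\subsection{Structure of the paper}

Section \ref{SecMoments} fixes the notation. In section \ref{SecTest} we define the tensor test and prove that it is necessary, and in section \ref{SecConverse} we show that it characterizes the moments that it involves. Section \ref{SecPair} proves (\ref{Main}) for pairwise DAGs, and section \ref{SecTree} proves it for trees. Section \ref{SecConvex} contains the convex formulation and the algorithm. In section \ref{SecComparison} we compare with semidefinite and entropic tests, and section \ref{SecOutlook} lists open problems.

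\section{\label{SecMoments}Moments and critical visibilities}

Let the observables be $O_1,\ldots,O_M$, with $M\geq 2$, and the latent variables $L_1,\ldots,L_N$. We write $\pa(m)$ and $\ch(n)$ for the index sets of parents and children. A latent variable with one child is private noise, so we assume $|\ch(n)|\geq 2$. Two observables are \emph{neighbors} if they share a parent, and connectedness of a set of observables refers to this relation.

The data is a table $P(a|x)$ of size $\nu:=(XD)^M$. It is \emph{classical} if
\begin{equation*}
P(a|x)=E\prod_m P_m(a_m|x_m,L_{\pa(m)})
\end{equation*}
for independent $L_n$. It is \emph{quantum} if it arises when each $L_n$ is a state on a tensor product of separable Hilbert spaces, one for each child, and each $O_m$ is the outcome of a measurement $\{A_{a|x_m}\}_a$ on the systems that it receives. Classical models can be taken to have latent variables of bounded cardinality, so the classical set is closed \cite{RGW} and contained in the quantum set.

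In both cases the marginal on a set $S$ depends only on the settings in $S$, and factorizes over the connected components of $S$. These \emph{independence relations} can be checked in polynomial time, and we assume them throughout. We also exclude the trivial case where $P$ is uniform.

As feature map we take $Y_m:=y_{O_m}$, where the unit vectors $y_1,\ldots,y_D$ are the vertices of a regular simplex in $\V=\mathbb{R}^{D-1}$. The moments
\begin{equation}
\mu_S(x):=E\Big(\bigotimes_{m\in S}Y_m\Big|x\Big)
\end{equation}
determine $P$, since $\delta_{a,O_m}=\big(1+(D-1)\langle y_a,Y_m\rangle\big)/D$. Local noise turns $P$ into the table $P_\eta$ with moments $\eta^{|S|}\mu_S$. We use this as the definition of $P_\eta$ also for $\eta>1$, where entries may become negative, and set
\begin{equation}
\eta_C(P):=\sup\{\eta\geq 0: P_\eta \textrm{ is classical}\},\qquad
\eta_Q(P):=\sup\{\eta\geq 0: P_\eta \textrm{ is quantum}\}.
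\end{equation}
Thus $P$ is classical if and only if $\eta_C(P)\geq 1$.

\begin{Lemma}
\label{LemBounded}
Suppose that there are independent latent variables, and $\V$-valued functions $F_{m,x}$ of $L_{\pa(m)}$ with $\|F_{m,x}\|\leq B$, such that $E\bigotimes_{m\in S}F_{m,x_m}=\mu_S(x)$ for all connected $S$. Then $\eta_C(P)\geq 1/((D-1)B)$. The same holds if the moments can only be approximated arbitrarily well in this way.
\end{Lemma}
\begin{proof}
For $\eta=1/((D-1)B)$, the numbers $\big(1+(D-1)\eta\langle y_a,F_{m,x}\rangle\big)/D$ form a probability distribution over $a$. Under it $y_a$ has mean $\eta F_{m,x}$, because $\sum_a y_a=0$ and $\sum_a y_ay_a^\dagger=\frac{D}{D-1}\hat 1$. The resulting classical model has the moments of $P_\eta$ on connected sets, and hence on all sets by factorization. The last statement follows since the classical set is closed.
\end{proof}

\section{\label{SecTest}Tensor representations of higher moments}

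In this section and the next, the $Y_m$ may be any square integrable random vectors in a finite-dimensional real space $\V$. We write $\Sigma_{m,x}:=E(Y_mY_m^\dagger|x)$.

Assign to each latent variable a real separable Hilbert space $\Hs_n$ with a unit vector $\omega_n$, and to each observable and setting a tensor
\begin{equation*}
T_{m,x}\in \V\otimes\bigotimes_{n\in\pa(m)}\Hs_n .
\end{equation*}
The norm of a tensor is always its Hilbert space (Hilbert--Schmidt) norm. Call $S$ \emph{thin} if no latent variable has more than two children in $S$. In a pairwise DAG all sets are thin. For thin $S$ we define the contraction $[T]_S(x)\in\V^{\otimes S}$ of the tensors $T_{m,x_m}$, $m\in S$, as follows. If $L_n$ has two children in $S$, the two copies of $\Hs_n$ are paired by the inner product. If it has one, the single copy is paired with $\omega_n$.

By the Cauchy--Schwarz inequality, contracting two tensors along any number of legs gives a tensor whose norm is at most the product of their norms. Adding one tensor at a time, we get
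\begin{equation}
\label{CS}
\|[T]_S(x)\|\leq\prod_{m\in S}\|T_{m,x_m}\|.
\end{equation}
In particular the contraction is continuous. We can therefore \emph{truncate}: projecting each $\Hs_n$ onto a large finite-dimensional subspace containing $\omega_n$ changes the contractions arbitrarily little, and increases neither $\|T_{m,x}\|$ nor the Gram operator $T_{m,x}T_{m,x}^\dagger$ on $\V$.

We say that $T$ is a \emph{representation} of the moments if $[T]_S(x)=\mu_S(x)$ for all thin $S$ and all $x$. The \emph{tensor test} asks for a representation with
\begin{equation}
\label{Test}
T_{m,x}T_{m,x}^\dagger\leq\Sigma_{m,x}\quad\textrm{for all } m,x.
\end{equation}

\begin{Proposition}
\label{PropSound}
Every classical model on a bipartite DAG passes the tensor test. So does every quantum model with finitely many outcomes on a pairwise DAG, for any feature maps.
\end{Proposition}
\begin{proof}
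In the classical case let $\Hs_n$ be the space of square integrable functions of $L_n$, let $\omega_n=1$, and let $T_{m,x}:=E(Y_m|x,L_{\pa(m)})$. Then (\ref{Test}) is Jensen's inequality, and conditional independence gives $\mu_S(x)=E\bigotimes_{m\in S}T_{m,x_m}$. Finner's inequality \cite{Finner} states that $E\prod_m|f_m|\leq\prod_m\|f_m\|_2$ if each independent variable enters at most two of the functions $f_m$. For thin $S$ the expectation is thus a continuous multilinear function of the tensors. It agrees with the contraction on product functions, and hence everywhere.

In the quantum case, purify each source and give the purifying system to one of its children. Restricting to the Schmidt supports, the state is $\psi_n=\sum_i\sqrt{\lambda_i}\,|i\rangle|i\rangle$, with marginals $\varrho_n=\mathrm{diag}(\lambda_i)$. Let $\Hs_n$ be the real space of self-adjoint Hilbert--Schmidt operators, and $\omega_n:=\varrho_n^{1/2}$. For bounded self-adjoint $a,b$,
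\begin{equation}
\label{Schmidt}
\langle\psi_n|a\otimes b|\psi_n\rangle=\sum_{i,j}\sqrt{\lambda_i\lambda_j}\,a_{ij}b_{ij}
=\big\langle\varrho_n^{1/4}a\varrho_n^{1/4},(\varrho_n^{1/4}b\varrho_n^{1/4})^{\mathsf T}\big\rangle,
\end{equation}
and the identity operator is mapped to $\omega_n$ on either side.

Fix $m$ and $x$. Let $\varrho:=\bigotimes_{n\in\pa(m)}\varrho_n$, and for $v\in\V$ let $c_a:=\langle v,y_a\rangle$ and $A_v:=\sum_a c_aA_{a|x}$. Define $\langle v,T_{m,x}\rangle$ to be $\varrho^{1/4}A_v\varrho^{1/4}$, transposed on those factors for which $m$ is the second child. This is an element of $\bigotimes_{n\in\pa(m)}\Hs_n$. By (\ref{Schmidt}) and real multilinearity, the contraction of such tensors equals the quantum expectation value whenever the operators are finite self-adjoint matrices in the Schmidt bases. Truncating $A_v$ and passing to the limit gives $[T]_S=\mu_S$. Finally, partial transposition preserves the norm, so with $\lambda_i$ now the eigenvalues of $\varrho$,
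\begin{equation*}
\|\langle v,T_{m,x}\rangle\|^2=\sum_{i,j}\sqrt{\lambda_i\lambda_j}\,|(A_v)_{ij}|^2\leq\tr(\varrho A_v^2)\leq\sum_a c_a^2\,\tr(\varrho A_{a|x})=\langle v,\Sigma_{m,x}v\rangle .
\end{equation*}
The first inequality uses $\sqrt{\lambda_i\lambda_j}\leq(\lambda_i+\lambda_j)/2$, and the second uses $\sum_a(c_a-A_v)A_{a|x}(c_a-A_v)\geq 0$.
\end{proof}

\section{\label{SecConverse}Realizing a given representation}

If the range of the outcomes is unrestricted, the test is exact.

\begin{Proposition}
\label{PropConverse}
Consider any bipartite DAG. Let $(\mu,\Sigma)$ pass the tensor test, and let $\mu_S(x)$ depend only on the settings in $S$ and factorize over connected components. Then some classical model has the second moments $\Sigma_{m,x}$ and the moments $\mu_S$ for all thin $S$. Moreover, the complete data $(\mu,\Sigma)$, including the sets that are not thin, is a limit of data from classical models with finitely many outcomes.
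\end{Proposition}
\begin{proof}
Let $L_n$ be a sequence of independent uniform signs. Embed $\Hs_n$ isometrically in the square integrable functions of $L_n$, by sending $\omega_n$ to $1$ and the other vectors of an orthonormal basis to the signs. This turns $T_{m,x}$ into a function of $L_{\pa(m)}$. As in the previous proof, these functions have the required thin moments. Adding private centered noise with covariance $\Sigma_{m,x}-T_{m,x}T_{m,x}^\dagger$ proves the first claim.

For the second claim, truncate first and use noise with finitely many values. We then correct the moments of connected sets $S$ that are not thin, one entry at a time, in order of increasing $|S|$. An entry is specified by a setting and a coordinate for each $m\in S$. Add to each $L_n$ fresh signs $s_{n,m}$, $m\in S\cap\ch(n)$, uniform subject to having product $1$. Choose $n_0$ with $r\geq 3$ children in $S$, and add to $L_{n_0}$ a fresh bit $b$ that equals $1$ with probability $p$. Put
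\begin{equation*}
\xi_m:=\epsilon\, b_m\prod_{n\in\pa(m)}s_{n,m},
\end{equation*}
where $b_m:=b/\sqrt{p}$ for $m\in\ch(n_0)$ and $b_m:=1$ otherwise. Add $\xi_m$ to the chosen coordinate of $Y_m$ at the chosen setting.

Since $S$ is connected, $E\prod_{m\in U}\xi_m=0$ for $\emptyset\neq U\subsetneq S$. The chosen entry therefore changes by $\epsilon^{|S|}p^{1-r/2}$, and the only other entries of $\mu$ that change belong to proper supersets of $S$. The second moments change by $\epsilon^2$. By choosing $p$, and possibly reversing the sign of one $\xi_m$, we get any nonzero correction with arbitrarily small $\epsilon$. Disconnected sets follow by factorization.
\end{proof}

Hence the tensor test and the independence relations imply every closed constraint on these moments. Restricted to $|S|\leq 2$ and $X=1$, the test is equivalent to the semidefinite test, which by Propositions 1 and 2 of \cite{Kela} describes the same covariance matrices. On a pairwise DAG, all quantum data $(\mu,\Sigma)$ can be reproduced classically, although with a larger range of outcomes. We next show that a bounded enlargement suffices for the moments $\mu$.

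\section{\label{SecPair}Completeness up to constant noise for pairwise DAGs}

We return to the simplex feature map, for which $\tr\,\Sigma_{m,x}=1$. For a pairwise DAG define
\begin{equation}
\label{GammaPair}
\gamma(P):=\inf_T\max_{m,x}\|T_{m,x}\|,
\end{equation}
where the infimum is over all representations. Passing the test implies $\gamma(P)\leq 1$, and rescaling the tensors shows that $\gamma(P_\eta)=\eta\gamma(P)$.

The following lemma is a vector-valued form of Grothendieck's inequality, close to the formulas in \cite{Blei}. We include a proof, which iterates the standard truncation argument \cite{DJT}. For $T\in\Hs\otimes\mathcal{K}$ and $T'\in\Hs\otimes\mathcal{K}'$, let $T\cdot T'\in\mathcal{K}\otimes\mathcal{K}'$ be the contraction along $\Hs$.

\begin{Lemma}
\label{LemGroth}
Let $\Hs$ be a finite-dimensional real Hilbert space. There is a discrete random variable $\lambda$, depending only on $\Hs$, with the following property. To every $T\in\Hs\otimes\mathcal{K}$, with $\mathcal{K}$ finite-dimensional, one can assign $\mathcal{K}$-valued functions $\Phi_T(\lambda)$ and $\Psi_T(\lambda)$, which have mean zero and are bounded in norm by $\frac94\|T\|$, such that for all $T,T'$
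\begin{equation*}
E(\Phi_T\otimes\Psi_{T'})=T\cdot T'.
\end{equation*}
\end{Lemma}
\begin{proof}
By scaling it suffices to treat $\|T\|,\|T'\|\leq 1$, with the bound $9/4$. Write $T=\sum_i e_i\otimes t_i$ in a fixed orthonormal basis, and let $Z:=\sum_i s_it_i$ for independent uniform signs $s_i$. Then $E\|Z\|^2\leq 1$ and
\begin{equation*}
E\|Z\|^4=\Big(\sum_i\|t_i\|^2\Big)^2+2\sum_{i\neq j}\langle t_i,t_j\rangle^2\leq 3.
\end{equation*}
Let $A$ be the nearest point to $Z$ in the centered ball of radius $\tau=3\sqrt{3}/4$, and $R:=Z-A$. By symmetry $A$ has mean zero. Since $\|R\|\leq\|Z\|^2/(4\tau)$, we have $E\|R\|^2\leq 1/9$. Define $Z',A',R'$ from $T'$ with the same signs. Then
\begin{equation*}
T\cdot T'=E(Z\otimes Z')=E(A\otimes A')+E(R\otimes Z')+E(A\otimes R')=E(A\otimes A')+\tfrac23\,T_1\cdot T_1',
\end{equation*}
where $T_1:=(3R\oplus A)/\sqrt2$ and $T_1':=(Z'\oplus 3R')/\sqrt2$. Here $\Hs$ has been replaced by two copies of the space of functions of the signs. Both new tensors have norm at most $1$, and $T_1$ depends only on $T$, while $T_1'$ depends only on $T'$.

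Iteration gives $T\cdot T'=\sum_{j\geq 0}(2/3)^jE(A_j\otimes A_j')$. Let $\lambda$ consist of a level $j$, drawn with probability $\frac13(2/3)^j$, and the signs of that level. Take $\Phi_T:=\sqrt3A_j$ and $\Psi_{T'}:=\sqrt3A_j'$, and note that $\sqrt3\,\tau=9/4$.
\end{proof}

\begin{Theorem}
\label{ThmPair}
For every pairwise DAG, (\ref{Main}) holds with $C=(D-1)(5/2)^\Delta$.
\end{Theorem}
\begin{proof}
If $P_\eta$ is quantum, then $\eta\gamma(P)\leq 1$ by Proposition \ref{PropSound}. For the lower bound, take a representation with norms at most $t$, and truncate it. We replace the spaces $\Hs_n$ by independent random variables, one at a time.

Let $L_n$ be the variable of Lemma \ref{LemGroth} for the orthogonal complement of $\omega_n$. Condition on the variables introduced earlier, and write the current tensors of the two children as $T=\omega_n\otimes T^0+T^\perp$ and $T'=\omega_n\otimes T'^0+T'^\perp$. Replace them by
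\begin{equation*}
T^0+\Phi_{T^\perp}(L_n)\qquad\textrm{and}\qquad T'^0+\Psi_{T'^\perp}(L_n).
\end{equation*}
Each child can do this from its own setting and parents. The mean of the tensor product is $T\cdot T'$, and the individual means are $T^0$ and $T'^0$. Hence the mean of every contraction is unchanged, whether $S$ contains two, one or none of the children. The norm is at most $\|T^0\|+\frac94\|T^\perp\|\leq\frac{\sqrt{97}}{4}\|T\|\leq\frac52\|T\|$.

In the end we have $\V$-valued functions bounded by $(5/2)^\Delta t$, and Lemma \ref{LemBounded} applies.
\end{proof}

For example, every quantum distribution with binary outcomes on a chain or ring is classical at visibility $4/25$, whatever its length and number of settings. Some power of $D$ is needed in $C$. There are two-party games with $D$ answers that have quantum value $\Omega(1/\log^2D)$ and classical value $O(1/D)$ \cite{BRSW}, which gives $\eta_Q/\eta_C=\Omega(\sqrt D/\log D)$.

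\section{\label{SecTree}Trees with multipartite latent variables}

We now allow any $k$, and assume that the DAG is a tree. We first merge siblings, which makes all sources bipartite, and then show that the merging can be undone at constant cost.

Root the tree at $O_1$. The \emph{head} $h(n)$ of $L_n$ is the child closest to the root, and the other children form the \emph{group} $g_n$. We add a group $g_0:=\{1\}$, which has no head. The groups partition the observables. Write $n'\prec n$ if $h(n')\in g_n$. This makes the groups into a rooted pairwise tree, in which $L_{n'}$ joins $g_{n'}$ to $g_n$.

A \emph{label} $f$ of a group consists of a nonempty subset $U$ of the group and a setting for each of its members. We put $|f|:=|U|$ and $\V_f:=\V^{\otimes U}$. A \emph{grouped representation} consists of tensors
\begin{equation*}
T_{n,f}\in\V_f\otimes\Hs_n\otimes\bigotimes_{n'\prec n}\Hs_{n'},\qquad \Hs_0:=\mathbb{R},\quad\omega_0:=1,
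\end{equation*}
such that for all $S$ and $x$, the contraction over the groups that meet $S$, with the induced labels, equals $\mu_S(x)$. We define
\begin{equation}
\gamma(P):=\inf_T\max_{n,f}\|T_{n,f}\|^{1/|f|}.
\end{equation}
Again $\gamma(P_\eta)=\eta\gamma(P)$, and for pairwise trees this agrees with (\ref{GammaPair}).

It will be convenient to work with coordinates. A \emph{mark} on an observable is either blank, or a setting together with a coordinate of $\V$. There are $q:=X(D-1)+1\leq XD$ marks. A marking $z$ of all the observables specifies a scalar moment $\mu(z)$, and its \emph{support} is the set of observables that are not blank.

\begin{Theorem}
\label{ThmTree}
For every tree, (\ref{Main}) holds with $C=D^2(3XD)^{k\Delta}$.
\end{Theorem}
\begin{proof}
A quantum model on the tree is also a quantum model on the pairwise tree of groups. Regard each label as a setting, with the unit feature vector $\bigotimes_{m\in U}Y_m$. Proposition \ref{PropSound} gives a grouped representation with norms at most $1$, which proves the upper bound.

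For the lower bound it suffices, by scaling, to show that $\gamma(P)<1$ implies $\eta_C(P)\geq 1/C$. Take a grouped representation with norms at most $1$. By truncation and the last statement of Lemma \ref{LemBounded}, we may assume that it is finite-dimensional, and let $\mu(z)$ denote its contractions. Let $T_n(z)$ be the coordinate of $T_{n,f}$ that is selected by the marks on $g_n$. If all of $g_n$ is blank, put $T_n(z):=\omega_n\otimes\bigotimes_{n'\prec n}\omega_{n'}$. Then $\|T_n(z)\|\leq 1$, and $\mu(z)$ is the contraction of all the $T_n(z)$. Fix $z$ with a connected support $S\neq\emptyset$.

\emph{Step 1: moving each tensor to a single observable.}
Suppose that $n'\prec n$ and $h(n')\notin S$. Every path from $g_{n'}$ to $g_n$ passes through $h(n')$, so one of these two groups is blank. We can thus \emph{cut} the leg $\Hs_{n'}$, that is, pair each of its ends with $\omega_{n'}$, without changing the contraction. Cut all such legs. A blank group that has no head in $S$ then contributes the factor $1$.

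To every other group assign a \emph{keeper}. This is its head if the head lies in $S$, and otherwise the member of $S\cap g_n$ with the smallest index. For $m\in S$, let $\Theta_m$ be the product of the tensors kept by $m$, contracted along the legs between them. As in (\ref{CS}), $\|\Theta_m\|\leq 1$.

The uncut legs can be bundled into the spaces
\begin{equation*}
\mathcal{W}_c:=\bigotimes_{n':\,h(n')=c}\Hs_{n'},\qquad c\in S.
\end{equation*}
One end of $\mathcal{W}_c$ belongs to tensors kept by $c$. The other end belongs to the tensor of the group that contains $c$, whose keeper is either $c$ or a neighbor of $c$. Hence $\mu(z)$ is a contraction of the $\Theta_m$, $m\in S$, in which every leg joins two neighbors, and each $\Theta_m$ has at most $k\Delta$ legs.

For $n\geq 1$, the keeper of $g_n$, the tensor $T_n(z)$, and the list of its cut legs are all determined by the marks on $\ch(n)$. For $n=0$ they are determined by the mark of the root. Therefore $\Theta_m$ and the endpoints of its legs depend only on the marks of $m$ and its neighbors.

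\emph{Step 2: passing to bounded functions.}
For each $n\geq 1$, each $c\in g_n$ and each $c'\in\ch(n)\setminus\{c\}$, include in $L_n$ an independent copy of the variable of Lemma \ref{LemGroth} for $\mathcal{W}_c$. Replace the legs one at a time in a fixed order, applying $\Phi$ at $c$ and $\Psi$ at the keeper $c'$. This gives real functions $F_m[z]$ of $L_{\pa(m)}$ with
\begin{equation}
\label{Local}
|F_m[z]|\leq(9/4)^{k\Delta},\qquad E\prod_{m\in S}F_m[z]=\mu(z).
\end{equation}
The latent variables do not depend on $z$, and $F_m[z]$ depends only on the marks of $m$ and its neighbors.

\emph{Step 3: removing the dependence on the neighbors.}
Include in each $L_n$, independently of everything else, a uniformly random marking $\zeta_n$ of $\ch(n)$. Let $U_n$ be its support, and include also signs $s_{n,m}$, $m\in U_n$, uniform subject to having product $1$. For a mark $z_m$ that is not blank, define
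\begin{equation*}
\tilde F_m(z_m):=F_m[\zeta]\prod_{n\in\pa(m)}s_{n,m}\,q^{|\ch(n)|/|U_n|}
\end{equation*}
if $\zeta_n(m)=z_m$ for all $n\in\pa(m)$, and $\tilde F_m(z_m):=0$ otherwise. In $F_m[\zeta]$, the mark of each neighbor is read from the unique parent that it shares with $m$.

Consider $E\prod_{m\in S}\tilde F_m(z_m)$ and a latent variable $L_n$ with a child in $S$. The product vanishes unless $\zeta_n$ agrees with $z$ on $S\cap\ch(n)$. If $U_n$ is strictly larger than this set, the average over the signs vanishes. So only $\zeta_n=z|_{\ch(n)}$ contributes, and its probability $q^{-|\ch(n)|}$ is canceled by the weights. By (\ref{Local}) the expectation equals $\mu(z)$.

Finally, $|\tilde F_m|\leq(9q/4)^{k\Delta}\leq(3XD)^{k\Delta}$. Collecting the $D-1$ coordinates for each setting into a vector, we can apply Lemma \ref{LemBounded} with $B=\sqrt{D-1}\,(3XD)^{k\Delta}$.
\end{proof}

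The dependence on $X$ cannot be removed when $k\geq 3$, since $\eta_Q/\eta_C$ is unbounded already for a single tripartite source with many settings \cite{PerezGarcia,BV}.

\section{\label{SecConvex}Convexity and efficient evaluation on trees}

\subsection{A formulation in terms of covariance matrices}

The definition of $\gamma$ involves unknown tensors of unbounded dimension. On a tree they can be eliminated in favor of one positive definite matrix for each latent variable.

Let $\mathcal{A}_n:=\bigoplus_f\V_f$, where $f$ runs over the labels of $g_n$, and let $\Pi_f$ be the projector onto $\V_f$. Starting from the leaves, define
\begin{equation*}
\mathcal{B}_n:=\mathcal{A}_n\otimes\bigotimes_{n'\prec n}(\mathbb{R}\oplus\mathcal{B}_{n'}).
\end{equation*}
The standard basis of $\mathcal{B}_n$ consists of the markings whose non-blank groups form a subtree with top $g_n$. Thus $\dim\mathcal{B}_n<\nu$, and the moments of these markings form a known vector $\mu_n\in\mathcal{B}_n$.

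Our variables are positive definite operators $K_n$ on $\mathcal{B}_n$ for $n\geq 1$, and we set $K_0:=0$. Put
\begin{equation}
\Gamma_n:=\begin{bmatrix}1&\mu_n^\dagger\\ \mu_n&\mu_n\mu_n^\dagger+K_n\end{bmatrix}=J_n^\dagger(1\oplus K_n)J_n,\qquad
J_n:=\begin{bmatrix}1&\mu_n^\dagger\\0&\hat 1\end{bmatrix},
\end{equation}
and
\begin{equation}
Q_{n,f}(K):=\tr\Big[(\mu_n\mu_n^\dagger+K_n)\Big(\Pi_f\otimes\bigotimes_{n'\prec n}\Gamma_{n'}^{-1}\Big)\Big].
\end{equation}
In a classical model, $K_n$ corresponds to the covariance matrix of the conditional expectations, given $L_n$, of products of features below $L_n$. It thus plays the role of the components in the semidefinite decomposition.

\begin{Proposition}
\label{PropGram}
\emph{(i)} For every $K$ there is a grouped representation with $\|T_{n,f}\|^2=Q_{n,f}(K)$.

\emph{(ii)} For every grouped representation and $0<\delta\leq 1$ there is a $K$ with $Q_{n,f}(K)\leq\|T_{n,f}\|^2+\delta$ for all $n,f$. If all $\|T_{n,f}\|\leq 1$, the eigenvalues of $K_1,\ldots,K_N$ can be taken in $[e^{-\Lambda},e^{\Lambda}]$, where $\Lambda:=M\ln\big((4\nu)^M/\delta\big)$.

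Consequently, $\gamma(P)=\inf_K\max_{n,f}Q_{n,f}(K)^{1/(2|f|)}$.
\end{Proposition}
\begin{proof}
View the tensors of $g_n$ as a single map $T_n:\mathcal{A}_n\otimes\bigotimes_{n'\prec n}\Hs_{n'}\to\Hs_n$. Contracting the tensors of a subtree with top $g_n$, and leaving $\Hs_n$ open, defines a linear map $w_n:\mathcal{B}_n\to\Hs_n$. With $W_n(t\oplus b):=t\omega_n+w_nb$, these maps are determined by the recursion
\begin{equation}
\label{Recursion}
w_n=T_n\Big(\hat 1\otimes\bigotimes_{n'\prec n}W_{n'}\Big).
\end{equation}
Any marking splits into subtrees of groups that share no latent variable, and both the contraction and the moment factorize over them. Hence $T$ is a grouped representation if and only if $w_n^\dagger\omega_n=\mu_n$ for all $n$.

(i) For $n\geq 1$ take $\Hs_n:=\mathbb{R}\oplus\mathcal{B}_n$, $\omega_n:=1\oplus 0$ and $W_n:=(1\oplus K_n^{1/2})J_n$, and take $w_0:=\mu_0^\dagger$. The $W_n$ with $n\geq 1$ are invertible, so (\ref{Recursion}) defines $T_n$. We have $w_n^\dagger\omega_n=\mu_n$, $w_n^\dagger w_n=\mu_n\mu_n^\dagger+K_n$ and $W_n^\dagger W_n=\Gamma_n$, which gives the claim.

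(ii) The operator $w_n^\dagger w_n-\mu_n\mu_n^\dagger$ is positive semidefinite, and vanishes for $n=0$. Let $d_n\leq M$ be the number of groups at or below $g_n$. For $n\geq 1$ and $0<\epsilon\leq 1$ put
\begin{equation*}
K_n:=w_n^\dagger w_n-\mu_n\mu_n^\dagger+\epsilon^{d_n}\hat 1.
\end{equation*}
Then $\Gamma_n\geq W_n^\dagger W_n$, and so $W_n\Gamma_n^{-1}W_n^\dagger\leq\hat 1$. By (\ref{Recursion}), the contribution of $w_n^\dagger w_n$ to $Q_{n,f}$ is
\begin{equation*}
\tr\Big[T_n\Big(\Pi_f\otimes\bigotimes_{n'\prec n}W_{n'}\Gamma_{n'}^{-1}W_{n'}^\dagger\Big)T_n^\dagger\Big]\leq\|T_{n,f}\|^2 .
\end{equation*}
Moreover, $\|\Gamma_{n'}^{-1}\|_{\mathrm{op}}\leq\epsilon^{-d_{n'}}\|J_{n'}^{-1}\|_{\mathrm{op}}^2$ and $d_n=1+\sum_{n'\prec n}d_{n'}$. The contribution of $\epsilon^{d_n}\hat 1$ is therefore at most $\epsilon\nu\prod_{n'\prec n}\|J_{n'}^{-1}\|_{\mathrm{op}}^2$, which tends to zero with $\epsilon$.

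If all tensors have norm at most $1$, then $w_n$ maps each basis vector into the unit ball, by (\ref{CS}). Hence $\|\mu_n\|^2\leq\tr(w_n^\dagger w_n)\leq\nu$ and $\|J_n^{-1}\|_{\mathrm{op}}^2\leq 4\nu$. We can take $\epsilon=\delta(4\nu)^{-M}$, and the eigenvalues of $K_n$ then lie in $[\epsilon^M,\nu+1]$.
\end{proof}

\subsection{The algorithm}

The geodesics through $K$ are the curves $K_n(t)=K_n^{1/2}e^{tZ_n}K_n^{1/2}$ with symmetric $Z_n$. We write $\|Z\|^2:=\sum_n\tr Z_n^2$. Along such a curve, $\mu_n\mu_n^\dagger+K_n$ and $\Gamma_n^{-1}$ are sums of fixed positive semidefinite operators multiplied by exponentials $e^{\pm\lambda t}$, where $\lambda$ is zero or an eigenvalue of $Z_n$. Consequently
\begin{equation}
\label{ExpSum}
Q_{n,f}(K(t))=\sum_jc_je^{\lambda_jt},\qquad c_j\geq 0,\qquad|\lambda_j|\leq\sqrt M\,\|Z\| .
\end{equation}
In particular, every $Q_{n,f}$ is convex along geodesics. We minimize their maximum by regularized gradient descent, in the spirit of \cite{Burgisser}.

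\begin{Theorem}
\label{ThmAlg}
Given a tree, a rational table $P$, and $0<\delta\leq 1$, one can compute $\gamma(P)$ within a factor $1+\delta$ in time polynomial in the length of the input and in $1/\delta$.
\end{Theorem}
\begin{proof}
We first give a procedure that accepts if $\gamma(P)<1$, and accepts only if $\gamma(P)\leq e^{3\delta}$. If some $|\mu(z)|>1$, then $\gamma(P)>1$ by (\ref{CS}), and we reject. Otherwise $\|J_n^{-1}\|_{\mathrm{op}}^2\leq 4\nu$, and so
\begin{equation}
\label{Start}
Q_{n,f}(\hat 1)\leq(4\nu)^M\leq e^{\Lambda}.
\end{equation}

Consider the list of all $Q_{n,f}$, together with the functions $e^{-\Lambda}\tr(K_n+K_n^{-1})/(2\nu)$ for $n\geq 1$. It has at most $2\nu$ members, all of the form (\ref{ExpSum}). With $\beta:=\lceil\ln(2\nu)/\delta\rceil$ and $Q$ running over the list, put
\begin{equation*}
\varphi(K):=\frac1\beta\ln\sum_QQ(K)^\beta,\qquad\textrm{so that}\qquad\max_Q\ln Q\leq\varphi\leq\max_Q\ln Q+\delta .
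\end{equation*}
Along a geodesic, $e^{\beta\varphi}$ is a positive sum of exponentials with exponents at most $\beta\sqrt M\|Z\|$ in modulus. The first two derivatives of $\beta\varphi$ are a mean and a variance of these exponents. Thus
\begin{equation}
\label{Smooth}
|\varphi'|\leq\sqrt M\,\|Z\|,\qquad 0\leq\varphi''\leq\beta M\|Z\|^2 .
\end{equation}
Define the gradient $\nabla$ at $K$ by $\varphi'(0)=\sum_n\tr(\nabla_nZ_n)$. Starting at $K=\hat 1$, we repeatedly move to $K(1)$ with $Z=-\nabla/(\beta M)$. By (\ref{Smooth}), each step lowers $\varphi$ by at least $\|\nabla\|^2/(2\beta M)$. By (\ref{Start}) we always have $\varphi\leq\Lambda+1$, so the additional functions in the list keep all eigenvalues in $[e^{-4\Lambda},e^{4\Lambda}]$.

Suppose that $\gamma(P)<1$. Proposition \ref{PropGram}(ii) gives a $K^*$ with $\varphi(K^*)\leq 2\delta$ and eigenvalues in $[e^{-\Lambda},e^{\Lambda}]$. The geodesic from the current $K$ to $K^*$ has $Z_n=\ln(K_n^{-1/2}K_n^*K_n^{-1/2})$, and hence $\|Z\|\leq r:=5\Lambda\sqrt{M\nu}$. Convexity gives $\varphi(K)-\varphi(K^*)\leq r\|\nabla\|$. As long as $\varphi>3\delta$, each step therefore gains at least
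\begin{equation*}
\theta:=\frac{\delta^2}{2\beta Mr^2}.
\end{equation*}
We accept as soon as $\varphi<4\delta$, and otherwise reject as soon as a step gains less than $\theta/2$. This takes $O(\Lambda/\theta)$ steps, and accepts if $\gamma(P)<1$.

Each step consists of matrix operations in dimension at most $\nu$, with condition numbers $e^{O(M\Lambda)}$. Polynomially many digits thus keep the error in $\varphi$ below $\theta/10$, by (\ref{Smooth}). The argument concerns one step at a time, so rounding errors do not accumulate. On acceptance the true value of $\varphi$ is below $5\delta$, and Proposition \ref{PropGram}(i) gives $\gamma(P)\leq e^{3\delta}$.

Finally, let $\gamma_0:=\max_z|\mu(z)|^{1/|z|}$, where $|z|\geq 1$ is the size of the support. By (\ref{CS}), and by (\ref{Start}) applied to $P_{1/\gamma_0}$, we have $\gamma_0\leq\gamma(P)\leq(4\nu)^{M/2}\gamma_0$. The procedure never uses that the table is nonnegative, so we can apply it to $P_\eta$ and bisect in $\ln\eta$. This locates $\gamma(P)$ within a factor $e^{4\delta}$, and rescaling $\delta$ completes the proof.
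\end{proof}

Together, Theorems \ref{ThmTree} and \ref{ThmAlg} give a polynomial-time test with a guarantee in both directions. If it rejects, then $P$ has neither a classical nor a quantum explanation on the tree. If it accepts, then $P_\eta$ has a classical explanation at the fixed visibility $\eta=1/(2C)$.

\section{\label{SecComparison}Comparison with semidefinite and entropic tests}

Covariances and joint entropies cannot give such a guarantee. Consider a chain of $M=4\ell+1$ observables, with a latent variable between each consecutive pair and with no settings. Let $D=4$, write the outcomes as $(s_m,u_m)\in\{\pm1\}\times\{0,1\}$, and take
\begin{equation}
\label{Example}
P(s,u):=\frac{1}{4^M}\Big(1+(-1)^{\sum_{i=1}^{\ell}u_iu_{M+1-i}}\prod_{m=1}^Ms_m\Big).
\end{equation}

\begin{Proposition}
For each $0\leq\eta\leq 1$ there is a classical distribution with the same proper marginals as $P_\eta$, and with the same entropy on every set of observables. Nevertheless, $\eta_Q(P)\leq 1/\gamma(P)\leq\sqrt3\cdot 2^{-M/16}$.
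\end{Proposition}
\begin{proof}
Let the latent variables be uniform signs, let $s_m$ be the product of the parents of $O_m$, and let the $u_m$ be private uniform bits. This gives (\ref{Example}) without the sign that depends on $u$. After noise, both distributions have uniform proper marginals, and take each of the values $(1\pm\eta^M)/4^M$ on half of the outcomes. This proves the first claim.

For the second, use the simplex $Y=\big(s,s(-1)^u,(-1)^u\big)/\sqrt3$. For $\alpha,\alpha'\in\{0,1\}^\ell$ and $i\leq\ell$, select the coordinate $s(-1)^{\alpha_iu}$ at position $i$ and $s(-1)^{\alpha_i'u}$ at position $M+1-i$. Select $s$ at the $2\ell+1$ middle positions. With $d:=2^\ell$, the resulting moments form the $d\times d$ matrix $3^{-M/2}d^{-1}(-1)^{\alpha\cdot\alpha'}$, all of whose singular values equal $3^{-M/2}d^{-1/2}$.

A representation with norms at most $t$ writes this matrix as a product of $2\ell+3$ operators, one for each end block and one for each middle position. The product of their Hilbert--Schmidt norms is at most $t^M$. The geometric mean of the $d$ largest singular values is submultiplicative, since its $d$th power is the operator norm of the $d$th exterior power. It is also at most the Hilbert--Schmidt norm divided by $\sqrt d$. Hence
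\begin{equation*}
3^{-M/2}d^{-1/2}\leq t^Md^{-(2\ell+3)/2},
\end{equation*}
which gives $\sqrt3\,t\geq 2^{\ell(\ell+1)/M}\geq 2^{M/16}$.
\end{proof}

Thus $P$ passes the semidefinite test, and every valid inequality for the joint entropies of the observables, at full visibility. Its true threshold is exponentially small, and the tensor test finds it up to a constant.

\section{\label{SecOutlook}Summary and outlook}

The semidefinite covariance test is the second-order case of a tensor test, which describes the closure of the possible multilinear moments and local second moments for every bipartite DAG. On trees and on pairwise DAGs, the associated quantity $\gamma$ determines the classical and the quantum critical visibility up to a factor that does not grow with the network. On trees it can be evaluated in polynomial time. In answer to the question in \cite{Kela}, convexity there persists at all orders, in geodesic form.

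We do not know whether the classical and quantum thresholds remain comparable when cycles and multipartite sources occur together. Step 1 in the proof of Theorem \ref{ThmTree} moves tensors toward a root, and has no evident analogue in that case. It is also open whether $\gamma$ can be approximated efficiently on pairwise DAGs with cycles, even on the triangle with many settings. We have not tried to optimize the constants.

Finally, we have assumed that the whole probability table is known exactly. Its size is exponential in the number of observables, and $\gamma$ is sensitive to small errors in moments of high order. It would be valuable to have a version of the test that retains a comparable guarantee when only marginals of moderate size are estimated from samples.

\end{document}
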